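# The Optimal Single-Step Adaptive Step Size for Non-convex Stochastic Optimization under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-step adaptive SGD chooses its step size as an arbitrary function of the current stochastic gradient. We determine the best such function for $(L_0,L_1)$-smooth non-convex problems whose noise has size $\sigma_1+\sigma_2\|\nabla f\|$, either almost surely or in mean square. For $\sigma_2>1$, the optimal update has length proportional to a fractional power $\|g\|^a$ of the stochastic gradient norm, with an explicit exponent $a=a(\sigma_2)\in(0,1)$. Our upper and lower bounds match in the initial gap $\Delta$, in $L_0,L_1,\sigma_1$, in the accuracy $\epsilon$, and in the failure probability $\delta$, with no logarithmic gap. For example, when $L_0=\sigma_1=0$ the optimal complexity is $\Theta((\Delta L_1/\epsilon)^{1+a}\log(1/\delta))$, while every tuning of clipped SGD needs $\Omega((\Delta L_1/\epsilon)^2\log(1/\delta))$ steps. For $\sigma_2<1$, the optimal dependence on $\Delta$ is linear.

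## 1 Introduction

Gradient clipping is the usual way to run SGD on $(L_0,L_1)$-smooth objectives, whose curvature may grow with the gradient norm. Under bounded noise, its complexity is linear in the initial gap $\Delta$ (Zhang et al., 2020b). When the noise also grows with the gradient, clipped and normalized SGD can fail (Faw et al., 2023).

Crawshaw and Liu (2025) placed these methods in one class, *single-step adaptive SGD*: $x_{t+1}=x_t-\alpha(g_t)g_t$ with an arbitrary function $\alpha$. For multiplicative noise level $\sigma_2>1$ and small failure probability, they proved a lower bound whose exponent in $\Delta L_1$ lies between one and two. They treated its distance from two as an error term, and left the case $\sigma_2<1$ open. Since the class contains far more than the familiar rules, it also poses a design problem:

> ***Which step size function is the best one, and what complexity does it achieve?***

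We show that for $\sigma_2>1$ the answer is a fractional normalization, $\alpha(g)\asymp\|g\|^{a-1}$, with an exponent set by the noise. The complexity has an exponent strictly between one and two, and neither clipping nor a constant step size attains it.

**Table 1.** Complexity of finding an $\epsilon$-stationary point. Here $\sigma=\sigma_1+\epsilon$ and $Q=\Delta(L_0+L_1\epsilon)\sigma^2/\epsilon^4$. The noise scale $R$ and the exponent $a$ are defined in Section 3.3. The $\gamma_i>0$ depend on $\sigma_2$ and $\delta$. The first row is in expectation.

| Method | Complexity | Stochasticity |
|---|---|---|
| Best unrestricted method (Liang and Luo, 2026) | $\Theta(Q)$ | Bounded variance |
| Any $\alpha$ (Crawshaw and Liu, 2025) | $\tilde\Omega\Big(\frac{\Delta L_0\sigma_1^2}{\epsilon^4}+\frac{(\Delta L_1)^{2-\gamma_2-\gamma_3}\sigma_1^{\gamma_2+\gamma_3-\gamma_1}}{\epsilon^{2-\gamma_1}}\Big)$ | (Affine-Noise), $\sigma_2\ge3$ |
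| **Best $\alpha$ (Corollary 1)** | $\Theta\Big(Q+\frac{(\Delta L_1)^{1+a}R^{1-a}}{\epsilon^2}\log\frac1\delta\Big)$ | Both models, $\sigma_2>1$ |
| **Best $\alpha$ (Corollary 1)** | $\Theta(Q)$ for constant $\delta$ | Both models, $\sigma_2<1$ |
| **Clipped SGD (Theorem 3)** | $\Omega\Big(\frac{\Delta^2L_1^2}{\epsilon^2}\log\frac1\delta\Big)$ | Both models, $\sigma_2>1$ |

We make three contributions.

1. Theorem 1 traps the update length of every convergent rule between two multiples of $\|g\|^a$. This gives the lower bound, and it applies even to updates that are not parallel to $g$.
2. Theorem 2 constructs a step size function that matches the lower bound in every parameter other than $\sigma_2$.
3. Theorem 3 shows that clipped SGD is polynomially suboptimal for every step size and threshold.

Sections 2 and 3 give background and definitions. Sections 4–6 present the three theorems, and Section 7 discusses their scope. Complete proofs are in the appendices.

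## 2 Related Work

**Relaxed Smoothness.** The condition is due to Zhang et al. (2020a), and Zhang et al. (2020b) and Koloskova et al. (2023) refined the analysis of clipping. Multiplicative noise can be handled with past gradients, as in AdaGrad-Norm (Faw et al., 2023; Wang et al., 2023), or with batches of order $\sigma_2^2$ (e.g., Lobanov and Koloskova, 2026). Nekrasova et al. (2026) study clipping under affine heavy-tailed noise and extend the failure example of Faw et al. to bounded step size sequences.

**Partial Normalization.** Chen et al. (2023) divide exact gradients by a fractional power of their norm, with the power tied to the smoothness class. Yang et al. (2024) give a stochastic version based on independent samples, and Zhou et al. (2020) apply powers coordinate-wise. Fractional powers are therefore a known device. To our knowledge, it has not been shown that noise can force one, or which one it forces.

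**Lower Bounds.** Liang and Luo (2026) settled the unrestricted oracle complexity under bounded variance. The closest work to ours is Theorem 4 of Crawshaw and Liu (2025), which builds on the biased random walks of Faw et al. (2023) and Crawshaw et al. (2023). We borrow its plan of chaining two-point noise laws ("tricky pairs") and excluding long steps. The new ingredients in our lower bound are a chain that loses only a constant factor in total, an uphill phase that yields $\log(1/\delta)$, and a two-dimensional objective that removes the other logarithms. Our Lemma 3 adapts a construction of Drori and Shamir (2020).

## 3 Problem Statement

### 3.1 Optimization Objectives

Let $\Delta,L_1,\sigma_2>0$ and $L_0,\sigma_1\ge0$. An instance consists of $f:\mathbb R^d\to\mathbb R$ and a stochastic gradient $g(x,\xi)$ satisfying the following.

**Assumption 1.** (1) $f(x_0)-\inf f\le\Delta$. (2) $f$ is continuously differentiable and, for $\|x-y\|\le1/L_1$,
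$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$
(3) $\mathbb E\,g(x,\xi)=\nabla f(x)$.

**Assumption 2.** One of the following two models holds at every $x$.

- (Affine-Noise) $\|g(x,\xi)-\nabla f(x)\|\le\sigma_1+\sigma_2\|\nabla f(x)\|$ almost surely.
- (Affine-Var) $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma_1^2+\sigma_2^2\|\nabla f(x)\|^2$.

Each result below holds for each model separately.

### 3.2 Optimization Algorithms

A **single-step method** is a measurable map $\Phi:\mathbb R^d\to\mathbb R^d$, run as
$$x_{t+1}=x_t-\Phi(g_t),\qquad g_t=g(x_t,\xi_t),$$
with independent samples $\xi_t$. The map may be tuned to all problem parameters. We call $b(g)=\langle\Phi(g),g\rangle/\|g\|$ its *step length*.

**Single-step adaptive SGD** is the case $\Phi(g)=\alpha(g)g$. General maps also include signSGD and coordinate-wise clipping.

### 3.3 Complexity

For $\epsilon>0$ and $\delta\in(0,1/2]$, we use the high-probability complexity of Crawshaw and Liu (2025):
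$$\mathcal T(\Phi)=\sup_{\text{instances}}\min\Big\{t\ge1:\Pr\Big(\min_{i<t}\|\nabla f(x_i)\|<\epsilon\Big)>1-\delta\Big\},$$
with $\min\emptyset=\infty$.

Write $G=\Delta L_1$, $\sigma=\sigma_1+\epsilon$ and $\Lambda=\log(2/\delta)$. The noise scale $R$ and, for $\sigma_2>1$, the **critical exponent** $a$ are
$$
\begin{aligned}
\text{(Affine-Noise)}\quad&R=\sigma,& a&=\max_{1<\lambda<\sigma_2}\ \log\lambda\Big/\log\frac{(\sigma_2+1)\lambda}{\sigma_2-\lambda},\\
\text{(Affine-Var)}\quad&R=\frac{\sigma^2}{\epsilon},& a&=\max_{1<\lambda<\sigma_2^2}\ \log\lambda\Big/\log\frac{\sigma_2\lambda+\sqrt\lambda}{\sigma_2-\sqrt\lambda}.
\end{aligned}\tag{1}
$$
For $\sigma_2\le1$ we set $a=0$. The exponent rises from $0$ to $1$ as $\sigma_2$ goes from $1$ to $\infty$. At $\sigma_2=2,3,10$ its values (rounded) are $0.189,\ 1/3,\ 0.709$ under (Affine-Noise) and $1/3,\ 0.525,\ 0.850$ under (Affine-Var).

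Our bounds are stated in terms of
$$Q=\frac{\Delta L_0\sigma^2}{\epsilon^4}+\frac{\Delta L_1\sigma^2}{\epsilon^3},\qquad S=\frac{G^{1+a}R^{1-a}}{\epsilon^2}\,\Lambda.$$

The positive constants $c,C$, and those in $O,\Omega,\Theta,\asymp$, depend only on $\sigma_2$. **Throughout, we assume**
$$L_0\le\Delta L_1^2,\qquad G\ge C_0R,$$
for a sufficiently large $C_0=C_0(\sigma_2)$. The first condition keeps the problem from reducing to the $L_0$-smooth case. If the second fails, then $G^2/\epsilon^2=O(Q)$, so even a quadratic dependence on $G$ is absorbed by $Q$.

## 4 Single-Step Methods

We first constrain the shape of every rule with finite complexity.

**Theorem 1.** *Let $\sigma_2>1$ and $T=\mathcal T(\Phi)<\infty$. Suppose either that $\Phi(g)=\alpha(g)g$ and $d\ge2$, or that $\Phi$ is arbitrary and $d\ge2+\log_2(1/\delta)$. Then every $g$ with $CR\le\|g\|\le cG$ satisfies*
$$\frac{c\,\Delta R^{1-a}}{\epsilon^2T}\,\|g\|^a\ \le\ b(g)\ \le\ \frac{C}{L_1G^a\Lambda}\,\|g\|^a.\tag{2}$$
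*In particular, $T=\Omega(S)$.*

*In addition, for every $\sigma_2>0$ and all sufficiently large $d$, single-step adaptive SGD has complexity $\Omega(Q)$.*

Appendix A contains the proof. We note three consequences. **(1)** If $T=O(S)$, the two sides of (2) agree up to constants. So **when $S$ dominates $Q$, the optimal step length is unique up to constants** on this range. **(2)** For $\sigma_2\ge3$, the limiting exponent $1-\gamma_2$ of Crawshaw and Liu is the first quotient in (1) at $\lambda=2$. It equals $a$ at $\sigma_2=3$. At $\sigma_2=2$ and $10$, their limiting exponents are $0.119$ and $0.685$. **(3)** Their exponents are reached only as $\delta\to0$. Ours holds for every $\delta\le1/2$, and the bound grows as $\log(1/\delta)$.

### 4.1 Proof Outline

**Step 1.** Suppose the oracle returns a small gradient $-u$ of the wrong sign $\lambda$ times as often as a large gradient $v$ of the right sign. To descend on average, the method needs $b(v)>\lambda b(-u)$. The exponent $a$ is the largest admissible value of $\log\lambda/\log(v/u)$ (Lemma 6).

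**Step 2.** We repeat the extremal pair along a geometric chain of magnitudes. If the step lengths grow too slowly, some link traps the iterates. Otherwise they eventually exceed a large multiple of $1/L_1$, and the iterates can be made to jump forever.

**Step 3.** Either failure may occur at a gradient much larger than $G$, where no instance can start. The iterates can still climb there, since each step goes uphill with probability $1/2$. The climb must therefore take $\Omega(\Lambda)$ steps, which bounds the step length at scale $G$ (Lemma 2). A linear slope then bounds the progress at scale $\epsilon$ (Lemma 1).

## 5 Fractionally Normalized SGD

Define the profile
$$\beta(t)=(1+\max\{t,1\})^{a-1}\ \ \text{(Affine-Noise)},\qquad\beta(t)=(1+t)^{a-1}\ \ \text{(Affine-Var)}.$$
Let $J=\lceil\log_2(5G/R)\rceil$. Set $\Gamma=J$ if $\sigma_2=1$, and $\Gamma=1$ otherwise. Our rule is
$$\alpha(g)=\eta\sum_{j=0}^J\theta_j\,2^{-j(1-a)}\,\beta\Big(\frac{\|g\|}{2^j\kappa^2R}\Big),\qquad
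\eta=c_0\min\Big\{\frac{\epsilon^2}{(L_0+L_1\epsilon)\sigma^2},\ \frac1{\Gamma\Lambda L_1R^{1-a}G^a}\Big\},\tag{3}$$
with the following weights.

- If $\sigma_2>1$, then $\theta_j=2^{-j(1-a)}+2^{-(J-j)a}$. In this case we also set $\alpha(g)=0$ for $\|g\|>\kappa'G$.
- If $\sigma_2=1$, then $\theta_j=2^{-j}+1/J$.
- If $\sigma_2<1$, then $\theta_0=1$ and the other weights vanish.

**Theorem 2.** *There are $\kappa,\kappa',c_0>0$, depending only on $\sigma_2$, such that in every dimension the rule (3) has complexity $O(Q+\Gamma S)$.*

Combining this with Theorem 1, and noting that $S\le Q\Lambda$ when $a=0$, gives our main result.

**Corollary 1.** *Let $d$ be sufficiently large, and let $\mathcal T^*$ be the least complexity of single-step adaptive SGD over all $\alpha$. If $\sigma_2>1$, then*
$$\mathcal T^*=\Theta\left(\frac{\Delta L_0\sigma^2}{\epsilon^4}+\frac{\Delta L_1\sigma^2}{\epsilon^3}+\frac{(\Delta L_1)^{1+a}R^{1-a}}{\epsilon^2}\log\frac1\delta\right).$$
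*If $\sigma_2\le1$, then $\Omega(Q)\le\mathcal T^*\le O(\Gamma Q\Lambda)$.*

Theorem 2 is proved in Appendix B. **(1)** For $\sigma_2>1$, the rule satisfies $\alpha(g)\asymp\eta\min\{1,(R/\|g\|)^{1-a}\}$ below the cutoff. **(2)** For $\sigma_2<1$ it is a soft clipping rule, and its complexity is linear in $\Delta$. This answers the question left by Crawshaw and Liu and places **the transition exactly at $\sigma_2=1$**. **(3)** Under (Affine-Var), averaging $\lceil4\sigma_2^2\rceil$ samples reduces the multiplicative noise level to $1/2$. The superlinear term is thus the cost of acting on each sample separately.

### 5.1 Proof Outline

**No summand points uphill.** We reduce an arbitrary noise law in $\mathbb R^d$ to a two-point law on a line, for which (1) controls the drift. Each summand of (3) then has nonnegative drift at all gradient scales, and strong drift below its own threshold (Lemma 4).

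**A summable margin.** At the critical exponent, a pure power can have zero drift, so a margin is needed to pay for curvature. At gradient norm $\ell$, the $L_0$ term needs a relative margin $(R/\ell)^{1-a}$ and the $L_1$ term needs $(\ell/G)^a$. The weights supply these margins. Both are summable over dyadic scales, so they cost only a constant factor.

## 6 Clipped and Normalized SGD

Clipped SGD uses $\alpha(g)=\eta\min\{1,\rho/\|g\|\}$, where $\rho=\infty$ gives a constant step size. Normalized SGD uses $\alpha(g)=\eta/\|g\|$.

**Theorem 3.** *Let $\sigma_2>1$ and $d\ge2$. For all $\eta>0$ and $\rho\in(0,\infty]$, clipped SGD has complexity $\Omega(G^2\Lambda/\epsilon^2)$, and normalized SGD has infinite complexity.*

The bound exceeds $S$ by a factor $(G/R)^{1-a}$. For instance, take (Affine-Var) with $\sigma_2=2$, $L_0=\sigma_1=0$ and constant $\delta$. Clipping needs $\Omega((G/\epsilon)^2)$ steps, while the best step size function needs $\Theta((G/\epsilon)^{4/3})$.

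### 6.1 Proof Outline

Step lengths must keep growing up to scale $G$, so the threshold must be $\Omega(G)$. The step size is then $O(1/(L_1G\Lambda))$. Appendix C gives the details.

## 7 Discussion and Conclusion

Relaxed smoothness calls for short steps at large gradients. Multiplicative noise calls for long ones, because rare large samples carry the signal. The exponent in (1) is the slowest growth of the step length that preserves this signal, and it determines both the best rule and its complexity.

**Limitations.** We do not track the dependence of constants on $\sigma_2$. For $\sigma_2\le1$ our bounds differ by up to a factor $\log(1/\delta)$, and at $\sigma_2=1$ by a further $\log(G/R)$. For $\sigma_2>1$, the term $S$ dominates as $\Delta$ grows, but $Q$ dominates as $\epsilon\to0$ when $L_0>0$. Our rule needs the problem parameters, and our lower bounds do not cover randomized or time-dependent rules.

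## A Proof of Theorem 1

In the appendices we write $s=\sigma_2$.

### A.1 Preliminary Definitions

Replacing $f(x)$ by $f(tx)/t$ and $\Phi$ by $\Phi/t$ changes $(\Delta,L_0,L_1)$ to $(\Delta/t,tL_0,tL_1)$. It preserves gradients, complexity and the validity of (2). We may therefore give $L_1$ any convenient value. By translation we may also choose $x_0$. All oracles below are exact wherever we do not specify them.

For $\ell>0$ let
$$\psi_\ell(z)=\int_{-\infty}^z\min\{e^t,\ell\}\,dt.$$
Then $0<\psi_\ell(z)\le e^z$, and by Lemma 7(a), $\psi_\ell$ is $(0,L_1)$-smooth for every $L_1\ge2$.

**The chain.** Let $s>1$. Normalize $L_1$ to be a large constant depending only on $s$, fixed in the proof of Lemma 2. Take a maximizing pair $(u_*,v_*)$ from Lemma 6(a), and put
$$r=\frac{v_*}{u_*},\qquad\lambda=\frac{v_*-1}{u_*+1}=r^a,\qquad\mu=\frac{\lambda-1}{\lambda+1}.$$
In both models $u_*+1\le s$.

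Let $\bar u=r(1+u_*)\epsilon$. Set $E=\sigma_1$ under (Affine-Noise) and $E=\sigma_1^2/(\bar u+\bar u/u_*)$ under (Affine-Var). Given $\tau\in(1/r,1]$ and a unit vector $\mathbf e$, define
$$u_0=\tau\bar u,\qquad u_j=\tau r^{j-1}(r\bar u+E)\ \ (j\ge1),\qquad\ell_j=\frac{u_j}{u_*},$$
$$\lambda_j=\frac{u_{j+1}-\ell_j}{u_j+\ell_j},\qquad b_j=b\big((-1)^ju_j\mathbf e\big).$$
These satisfy $u_0,\ell_0\ge\epsilon$ and
$$u_0\asymp\epsilon,\qquad u_1\asymp R,\qquad\lambda\le\lambda_0\asymp R/\epsilon,\qquad\lambda_j=\lambda\ \ (j\ge1).\tag{4}$$

Let $P_j$ be the law on $\{-u_j,u_{j+1}\}$ with mean $\ell_j$. It gives mass $\lambda_j/(1+\lambda_j)>1/2$ to $-u_j$, and it satisfies Assumption 2. Indeed, for $j\ge1$ it is a rescaling of the extremal law. For $j=0$, the term $\tau E$ adds at most $\sigma_1$ to the upper deviation under (Affine-Noise). Under (Affine-Var), it adds at most $\sigma_1^2$ to the variance $(u_0+\ell_0)(u_1-\ell_0)$.

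Finally, let $m$ be the largest index with $\log\ell_m+1/\mu\le\log\Delta$. For large $C_0$ we have $m\ge2$ and $u_m\asymp G$.

### A.2 Proofs

**Lemma 1.** *Let $s>0$ and $T=\mathcal T(\Phi)<\infty$. If $\epsilon\le\|g\|\le G/4$, then $b(g)\ge\Delta/(2\|g\|T)$.*

*Proof.* For this lemma take $L_1=2$, so that $\ell:=\|g\|\le\Delta/2$. Let $f(x)=\psi_\ell(z)$ with $z=\langle x,g\rangle/\ell$, and start at $z=\log\ell+\Delta/(2\ell)$. The initial gap is $\ell+\Delta/2\le\Delta$. While $z\ge\log\ell$, the gradient is $g$ and each step lowers $z$ by $b(g)$. The iterates must leave this region within $T$ steps. ∎

**Lemma 2.** *Assume the hypotheses of the first part of Theorem 1. Let $0\le k<m$ and $b_k>0$, and put $A_j=b_k\lambda_k\cdots\lambda_{j-1}$ for $j\ge k$, with $A_k=b_k$. Then*
$$b_j\ge A_j/2\quad(k\le j\le m),\qquad A_m\le C/\Lambda.$$

*Proof.* Let $B_j=A_j/(1+A_j)$. Let $n\ge k$ be the first index at which one of the following holds:

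- Case 1: $b_n<1/2$ and $b_{n+1}<B_{n+1}$.
- Case 2: $b_n\ge1/2$.

Such an index exists because $B_j\to1$. By minimality, $b_j\ge B_j$ for $k\le j\le n$. Hence for $k\le j<n$, and also for $j=n$ in Case 1,
$$A_j<1,\qquad A_j/2\le b_j<1/2.\tag{5}$$

**The climb.** Put $w=(-1)^{n+1}\mathbf e$ and $z=\langle x,w\rangle$. For $j\equiv n\pmod2$, the sample $-u_jw$ raises $z$ by $b_j$. The sample $u_{n+1}w$ lowers $z$ by $b_{n+1}$.

Set $Y=\log\ell_n+1/\mu$ in Case 1 and $Y=\log\ell_n$ in Case 2. Define a deterministic sequence starting at $z_0=\min\{Y,\log\Delta\}$. While $z_t<Y$, let $j(t)$ be the largest $j\le n$ with $j\equiv n\pmod 2$ and $\log\ell_j\le z_t$, and set $z_{t+1}=z_t+b_{j(t)}$. Let $N$ be the first index with $z_N\ge Y$.

If $n\le m$, then $N=0$. If $n>m$, then $z_0\ge\log\ell_m$, so every index used is at least $m-1\ge\max\{k,1\}$ and satisfies (5). Index $j$ is used on an interval of length at most $\max\{2\log r,1/\mu\}$, hence at most $C/A_j$ times. Since $A_j=A_m\lambda^{j-m}$ for these indices,
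$$N\le C/A_m.\tag{6}$$
In either situation, $z_N\in[Y,Y+1/2]$.

Suppose that $N+1\le\log_2(1/\delta)$. We construct an instance on which the method fails forever with probability at least $2^{-N-1}\ge\delta$, contradicting $\mathcal T(\Phi)<\infty$. We start at $x_0=z_0w$.

At a point with gradient $\ell w$ and $\ell\ge\ell_j$, the *fair oracle of index $j$* returns $-u_jw$ or $(2\ell+u_j)w$ with equal probability. It is unbiased, and its noise has size $\ell+u_j\le(1+u_*)\ell\le s\ell$.

**Case 1.** Take $f(x)=\psi_{\ell_n}(z)$, whose initial gap is at most $e^{z_0}\le\Delta$. At each $z_t<\log\ell_n$, use the fair oracle of index $j(t)$. On $z\ge\log\ell_n$, use $P_n$ in the direction $w$. With probability at least $2^{-N}$, the iterates follow $z_0,\dots,z_N$.

We have $\lambda_n(1-\mu)\ge1+\mu$. Also $e^t-1\le t/(1-t)$ for $0\le t<1$, and $1-e^{-t}\ge t/(1+t)$ for $t\ge0$. Using $b_{n+1}<B_{n+1}$ and $b_n\ge B_n$, we get
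$$e^{\mu b_{n+1}}-1\le\frac{\mu}{1/B_{n+1}-\mu}=\frac{\lambda_n\mu}{1/A_n+\lambda_n(1-\mu)}\le\frac{\lambda_n\mu}{1/B_n+\mu}\le\lambda_n(1-e^{-\mu b_n}).$$
This says that $e^{-\mu z}$ is a supermartingale while $z\ge\log\ell_n$. By Ville's maximal inequality, the walk started at $z_N\ge\log\ell_n+1/\mu$ leaves this region with probability at most $1/e$. So the gradient norm stays at least $\ell_0\ge\epsilon$ forever with probability at least $2^{-N-1}$.

**Case 2.** Set $j(N)=n$. Choose a unit vector $w'$ orthogonal to $w$ and to the $N+1$ vectors $\Phi(-u_{j(t)}w)$, $0\le t\le N$. The hypothesis on $d$ makes this possible. Write $y=\langle x,w'\rangle$ and $\zeta_i=z_N+ib_n$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$, and let
$$q(z)=\log u_n+\chi(z-z_N)(z-\log u_n)-\sum_{i\ge1}\chi(|z-\zeta_i|)(z-\zeta_i).$$
The cutoffs do not overlap, since $b_n\ge1/2$. Thus $q(z)=z$ for $z\le z_N+1/8$, while $q(\zeta_i)=\log u_n$ and $q'(\zeta_i)=-1$ for $i\ge1$. Since $|z_N-\log u_n|\le1/2+|\log u_*|$, the first three derivatives of $q$ are bounded in terms of $s$ alone. Define
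$$\omega(z)=\sin^2\big(\pi q'(z)/2\big),\qquad h=q(z)+y-\omega(z)\tanh y,\qquad f=e^h.$$
Then $\|\nabla h\|,\|\nabla^2h\|\le C$, and
$$\partial_zh=q'-\omega'\tanh y,\qquad\partial_yh=1-\omega+\omega\tanh^2y.$$

We claim that $\|\nabla h\|\ge c$ everywhere. If $\omega\le1/2$, then $\partial_yh\ge1/2$. Otherwise $|q'|>1/2$. In that case, either $|\omega'\tanh y|\le1/4$ and so $|\partial_zh|\ge1/4$, or $|\tanh y|\ge c$ and so $\partial_yh\ge c^2/2$.

It follows that $\|\nabla^2f\|\le C\|\nabla f\|$, with $C$ independent of the normalization of $L_1$. We fix $L_1\ge\max\{2,2C\}$, so that $f$ is $(0,L_1)$-smooth by Lemma 7(a). Also $f>0$ and $f(x_0)=e^{z_0}\le\Delta$.

Where $y=0$ and $|q'|=1$, we have $\nabla f=e^qq'w$. At $(z,y)=(z_t,0)$ for $0\le t\le N$, use the fair oracle of index $j(t)$. With probability $2^{-N-1}$, the iterates pass through these points and land at $(\zeta_1,0)$. The gradient at every $(\zeta_i,0)$ is $-u_nw$, which sends the iterate to $(\zeta_{i+1},0)$. The gradient norm never falls below $\epsilon$.

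**Conclusion.** We have shown that $N+1>\log_2(1/\delta)\ge1$. Hence $N>0$ and $n>m$, so (5) gives the first claim and $A_m<1$. By (6), $\log_2(1/\delta)<(C+1)/A_m$, which gives the second. ∎

**Lemma 3.** *For every $s>0$ and sufficiently large $d$, single-step adaptive SGD has complexity $\Omega(Q)$.*

*Proof.* Put
$$L=\frac{L_0+L_1\epsilon}4\le\frac{\Delta L_1^2}2,\qquad\nu=\sqrt{\sigma_1^2+s^2\epsilon^2}\asymp\sigma,\qquad M=\Big\lfloor\frac{\Delta L\nu^2}{512\,\epsilon^4}\Big\rfloor.$$
Let $d\ge M+1$, with orthonormal vectors $\mathbf e_0,\dots,\mathbf e_M$. By Lemma 1, we may assume that $\alpha_{i,\xi}:=\alpha(\epsilon\mathbf e_0+\xi\nu\mathbf e_i)>0$ for $1\le i\le M$ and $\xi=\pm1$.

Define $h_i:\mathbb R\to\mathbb R$ with $h_i(0)=0$ as follows. For each sign $\xi$, it rises along the segment from $0$ to $-\xi\nu\alpha_{i,\xi}$ and is constant beyond. On that segment, $|h_i'|$ is the symmetric tent of height $\min\{L\nu\alpha_{i,\xi}/2,\ 2\epsilon^2/\nu\}$. The total rise is $\min\{L\nu^2\alpha_{i,\xi}^2/4,\ \epsilon^2\alpha_{i,\xi}\}$.

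The function $F(x)=\epsilon\langle x,\mathbf e_0\rangle+\sum_ih_i(\langle x,\mathbf e_i\rangle)$ is $L$-smooth, and
$$\epsilon\le\|\nabla F\|\le\epsilon+2\sqrt M\epsilon^2/\nu\le\epsilon+G/16\le G/8.$$
Let $f=\Psi\circ F$ with $\Psi'(t)=\min\{1,e^{1+2t/\Delta}\}$, and let $x_0=0$. The initial gap is at most $\int_{-\infty}^0\Psi'=\Delta$. The pointwise Lipschitz constant of $\nabla f$ is at most
$$\Psi'(F)\Big(L+\frac2\Delta\|\nabla F\|^2\Big)\le\frac{L_0}4+\frac{L_1}2\|\nabla f\|.$$
So $f$ is $(L_0,L_1)$-smooth by Lemma 7(a).

Wherever $\nabla f=\epsilon\mathbf e_0$ and one of the coordinates $1,\dots,M$ vanishes, the oracle adds $\pm\nu\mathbf e_i$ with equal probability, where $i$ is the first such coordinate. This is admissible in both models.

By induction, step $i$ moves coordinate $i$ to a zero of $h_i'$ and lowers $F$ by at most
$$\max_{\alpha\ge0}\big(\epsilon^2\alpha-L\nu^2\alpha^2/4\big)=\frac{\epsilon^4}{L\nu^2}.$$
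Thus $F(x_t)\ge-\Delta/512$ and $\nabla f(x_t)=\epsilon\mathbf e_0$ for all $t\le M$. The complexity is at least $M+1=\Omega(Q)$. ∎

*Proof of Theorem 1.* Given $g$ with $CR\le\|g\|\le cG$, choose $\tau$ and $\mathbf e$ so that $g=(-1)^ju_j\mathbf e$ for some $1\le j<m$. Lemma 1 gives $b_0\ge c\Delta/(\epsilon T)$. By Lemma 2 with $k=0$, together with (4),
$$b(g)\ge\tfrac12b_0\lambda_0\lambda^{j-1}\ge c\,\frac{\Delta}{\epsilon T}\cdot\frac R\epsilon\cdot\Big(\frac{\|g\|}R\Big)^a.$$
Lemma 2 with $k=j$ gives $b(g)(u_m/\|g\|)^a=A_m\le C/\Lambda$. Since $u_m\asymp G$ and $L_1\asymp1$, this proves (2).

The range of $\|g\|$ is nonempty for large $C_0$, and comparing the two sides of (2) gives $T=\Omega(S)$. The last assertion is Lemma 3. ∎

## B Proof of Theorem 2

We write $\ell=\|\nabla f(x)\|$ and $g=g(x,\xi)$.

**Lemma 4.** *There is $\kappa=\kappa(s)\ge1$ such that, for all $\rho\ge\kappa^2R$ and $\ell\ge\epsilon$, the drift*
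$$D=\mathbb E\big[\beta(\|g\|/\rho)\,\langle g,\nabla f(x)\rangle\big]/\ell$$
*satisfies:*

- *(a) $D\ge\ell/2$ if $\ell\le\rho/\kappa$;*
- *(b) $D\ge0$ always;*
- *(c) $D\ge c\min\{\ell,\rho\}$ if $s<1$.*

*Proof.* **Small gradients.** Let $\ell\le\rho/\kappa$ with $\kappa$ large. Under (Affine-Noise), $\|g\|\le\sigma_1+(1+s)\ell\le\rho$, so $D=2^{a-1}\ell$. Under (Affine-Var), we use $0\le1-\beta(t)\le t$ and $\sigma_1^2\le R\ell$ to get
$$D\ge\ell-\frac{\mathbb E\|g\|^2}\rho\ge\ell-\frac{\ell\,(R+(1+s^2)\ell)}\rho\ge\frac\ell2.$$
This proves (a), and also (b) and (c) in this range.

**Reduction to two points.** Let $\ell>\rho/\kappa$, and put $s'=s+\sigma_1/\ell\le s+1/\kappa$. Define $X=\pm\|g\|$, with the sign randomized so that $\mathbb E[X\mid g]=\langle g,\nabla f(x)\rangle/\ell$. Then $\mathbb EX=\ell$ and
$$D=\mathbb E\varphi(X_+)-\mathbb E\varphi(X_-),\qquad\varphi(t)=t\beta(t/\rho).$$
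The function $\varphi$ is increasing and concave with $\varphi(0)=0$. Indeed, $t(1+t)^{a-1}$ has these properties, and so does its minimum with $2^{a-1}t$.

Under (Affine-Noise), put $v=(1+s')\ell$, so that $|X|\le v$. Under (Affine-Var), put $v=\mathbb EX_+^2/\mathbb EX_+$, which is at most $(1+s'^2)\ell$. In both models let $p=\mathbb EX_+/v$. Then
$$p\le\Pr(X>0),\qquad\mathbb E\varphi(X_+)\ge p\,\varphi(v).$$
In the first model, these follow from $X_+\le v$ and the monotonicity of $\beta$. In the second, they follow from Cauchy–Schwarz and from Jensen's inequality for the convex function $\beta$ under the law weighted by $X_+$.

Put $u=\mathbb EX_-/(1-p)$, with $u=0$ if $p=1$. Since $\Pr(X<0)\le1-p$, Jensen's inequality gives $\mathbb E\varphi(X_-)\le(1-p)\varphi(u)$ and $(1-p)u^2\le\mathbb EX_-^2$.

The law with mass $p$ at $v$ and $1-p$ at $-u$ has mean $\ell$. Under (Affine-Var), its second moment is at most $\mathbb EX^2$, so $(u+\ell)(v-\ell)\le s'^2\ell^2$. With $\lambda=(1-p)/p=(v-\ell)/(u+\ell)$, we have shown that
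$$D\ge p\,\big(\varphi(v)-\lambda\varphi(u)\big).$$

**Case 1: $u\ge v$.** Here $\beta(u/\rho)\le\beta(v/\rho)$, so $D\ge\ell\beta(v/\rho)$.

**Case 2: $u<v$ and $\lambda\le1$.** Since $pv\ge\ell$, we get $D\ge(1-\lambda)\ell\beta(v/\rho)$.

If $s<1$, take $\kappa$ large enough that $s'\le(1+s)/2$. Then $\lambda\le s'$ in both models, so only these two cases occur. Since $v\le C\ell$, part (c) follows.

**Case 3: $u<v$ and $\lambda>1$.** If $u=0$, then $D\ge0$. Otherwise $(u/\ell,v/\ell)$ lies in the set $\mathcal P(s')$ of Appendix D, and Lemma 6(b) gives
$$\lambda\le(v/u)^{a+C'\sigma_1/\ell}.$$
On $(0,v]$, using $v\le C\ell$ and $\kappa^2\sigma_1\le\rho<\kappa\ell$, we have almost everywhere
$$\frac{t\varphi'(t)}{\varphi(t)}\ge a+\frac{(1-a)\rho}{\rho+v}\ge a+\frac{(1-a)\kappa^2}{\kappa+C}\cdot\frac{\sigma_1}\ell.$$
The constants $C,C'$ do not depend on $\kappa$. For large $\kappa$, integrating from $u$ to $v$ gives $\varphi(v)/\varphi(u)\ge\lambda$, so $D\ge0$. ∎

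**Lemma 5.** *Suppose that $\|\Phi\|\le1/(8\Lambda L_1)$. Suppose also that for some $\gamma>0$, on every instance and at every point with $\epsilon\le\ell\le5G$,*
$$\mathbb E\langle\nabla f(x),\Phi(g)\rangle\ge\gamma+\Big(L_0+L_1\ell+\frac{2\Lambda\ell^2}\Delta\Big)\mathbb E\|\Phi(g)\|^2.\tag{7}$$
*Then $\mathcal T(\Phi)\le2+2\Delta/\gamma$.*

*Proof.* By Lemma 7(b), a step from such a point increases $f$ by at most $W=W_1+W_2$, where
$$W_1=-\langle\nabla f(x),\Phi(g)\rangle,\qquad W_2=\tfrac12(L_0+L_1\ell)\|\Phi(g)\|^2.$$
Let $\vartheta=\Lambda/\Delta$. Since $L_0+L_1\ell\le6GL_1$, we have $\vartheta|W_1|\le5/8$ and $\vartheta W_2\le1/8$. Therefore $\vartheta W^2\le2\vartheta\ell^2\|\Phi(g)\|^2+W_2$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and (7), we get $\mathbb Ee^{\vartheta W}\le e^{-\vartheta\gamma}$.

Let $V_t=f(x_t)-f(x_0)+\gamma t$. Stop when $\|\nabla f(x_t)\|<\epsilon$ or $V_t>\Delta$. Before stopping, $f(x_t)-\inf f\le2\Delta$, so $\|\nabla f(x_t)\|\le5G$ by Lemma 7(b). The stopped process $e^{\vartheta V_t}$ is thus a supermartingale. It stops with $V_t>\Delta$ with probability at most $e^{-\Lambda}=\delta/2$. Since $V_t\ge\gamma t-\Delta$, it always stops by time $1+2\Delta/\gamma$. ∎

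*Proof of Theorem 2.* Take $\kappa$ from Lemma 4. We choose $\kappa'$ large and then $c_0$ small. Since $\sum_j\theta_j\le C$ and $\beta(t)\le\min\{1,t^{a-1}\}$, the rule satisfies
$$0\le\alpha(g)\le C\eta\min\{1,(R/\|g\|)^{1-a}\},\tag{8}$$
with or without the cutoff. Using the cutoff when $a>0$, we get $\|\Phi\|\le C\eta R^{1-a}(\kappa'G)^a\le1/(8\Lambda L_1)$ for small $c_0$.

It remains to check (7). Fix $\epsilon\le\ell\le5G$, and put
$$\bar\ell=\max\{\ell,R\},\qquad\bar\eta=\eta\,(R/\bar\ell)^{1-a},\qquad\theta=(R/\bar\ell)^{1-a}+(\bar\ell/G)^a/\Gamma.$$

**Drift.** We claim that
$$\mathbb E\langle\nabla f(x),\Phi(g)\rangle\ge c\,\bar\eta\,\theta\,\ell^2.\tag{9}$$
For $s<1$, this is Lemma 4(c). For $s\ge1$, first ignore the cutoff. Apply Lemma 4(a) to the summand $j=\lceil\log_2(\bar\ell/R)\rceil\le J$, and Lemma 4(b) to the others. The drift is at least $\eta\theta_j2^{-j(1-a)}\ell^2/2$, which gives (9).

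Now restore the cutoff for $s>1$. Under (Affine-Noise), it is inactive for large $\kappa'$. Under (Affine-Var), we have $\mathbb E\|g\|^2\le C\ell\bar\ell$. By (8), for $\kappa'\ge5$ the cutoff changes the drift by at most
$$C\bar\eta\,\ell\,\frac{\mathbb E\|g\|^2}{\kappa'G}\le\frac{C\bar\eta\,\ell^2}{\kappa'}\cdot\frac{\bar\ell}G\le\frac{5C}{\kappa'}\,\bar\eta\,\theta\,\ell^2.$$
So (9) holds for large $\kappa'$, with $c$ halved.

**Second moment.** We have $\mathbb E\|\Phi(g)\|^2\le C\bar\eta^2(\sigma^2+\ell^2)$. For $\ell\le R$, this follows from the first bound in (8). For $\ell>R\ge\sigma$, it follows from the second bound and $\mathbb E\|g\|^{2a}\le C\ell^{2a}$. The last term of (7) is therefore at most $C\bar\eta\ell^2Z$, where
$$Z=\bar\eta\Big(1+\frac{\sigma^2}{\ell^2}\Big)\Big(L_0+L_1\ell+\frac{2\Lambda\ell^2}\Delta\Big).$$

If $\ell\le R$, then $\theta\ge1$. Using $\sigma\le R\le\min\{\sigma^2/\epsilon,G\}$,
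$$Z\le\eta\Big(\frac{2(L_0+L_1\epsilon)\sigma^2}{\epsilon^2}+\frac{4\Lambda L_1R^2}G\Big)\le6c_0\theta.$$
If $R<\ell\le5G$, then
$$Z\le2\eta L_0(R/\ell)^{1-a}+22\,\eta\Lambda L_1R^{1-a}\ell^a\le22c_0\theta.$$

For small $c_0$, the last term of (7) is thus at most half of the right side of (9). Finally,
$$\bar\eta\,\theta\,\ell^2\ge\eta\,(R/\bar\ell)^{2-2a}\ell^2\ge\eta\epsilon^2.$$
So (7) holds with $\gamma=c\eta\epsilon^2$. Lemma 5 gives $\mathcal T(\Phi)=O(\Delta/(\eta\epsilon^2))=O(Q+\Gamma S)$. ∎

## C Proof of Theorem 3

Suppose that $T=\mathcal T(\Phi)<\infty$, and take any chain from Appendix A.1. Fix the least integer $i$ with $\lambda^i>2$, and let $k=m-i$. For large $C_0$ we have $k\ge1$ and $u_k\asymp G$. Lemma 2 gives $b_m\ge\lambda^ib_k/2>b_k$. This is impossible for normalized SGD, whose step length is constant.

For clipped SGD, $b_j=\eta\min\{u_j,\rho\}$, so $b_m>b_k$ forces $\rho>u_k$. Then $\eta u_k=b_k\le A_m\le C/\Lambda$. In the original units, this reads $\eta\le C/(L_1G\Lambda)$. Lemma 1 with $\|g\|=\epsilon$ gives $T\ge\Delta/(2\eta\epsilon^2)=\Omega(G^2\Lambda/\epsilon^2)$. ∎

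## D Auxiliary Lemmas

Let $\mathcal P(s)$ be the set of pairs $(u,v)$ with $u>0$, $v>u+2$ and
$$v-1\le s\ \ \text{(Affine-Noise)},\qquad(u+1)(v-1)\le s^2\ \ \text{(Affine-Var)}.$$
These pairs describe the laws on $\{-u,v\}$ with mean $1$ that are admissible for $\sigma_1=0$ and favor the wrong sign. The odds of the wrong sign are $\lambda(u,v)=(v-1)/(u+1)>1$. The set is empty exactly when $s\le1$.

**Lemma 6.** *(a) For $s>1$, the maximum of $\log\lambda(u,v)/\log(v/u)$ over $\mathcal P(s)$ is attained, equals $a(s)$, and lies in $(0,1)$.*

*(b) If $0<s\le s'\le s+1$ and $(u,v)\in\mathcal P(s')$, then $\lambda(u,v)\le(v/u)^{a(s)+C(s'-s)}$.*

*Proof.* (a) For fixed odds $\lambda$, the ratio $v/u=\lambda+(1+\lambda)/u$ exceeds $\lambda$ and decreases in $u$. The largest admissible $u$ is $s/\lambda-1$ in the first model and $s/\sqrt\lambda-1$ in the second. Substituting gives the quotients in (1). Each is continuous, lies in $(0,1)$, and tends to $0$ at both ends of its interval.

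(b) Let $t=(1+s')/(1+s)$ in the first model and $t=(1+s'^2)/(1+s^2)$ in the second. The noise constraints for $s$ read $v\le1+s$ and $uv+v-u\le1+s^2$, so $(u/t,v/t)$ satisfies the relevant one. Hence either $(v-t)/(u+t)\le1$ or $(u/t,v/t)\in\mathcal P(s)$. In both cases, $(v-t)/(u+t)\le(v/u)^{a(s)}$.

Since $u<v\le C$ and $0\le t-1\le C(s'-s)$,
$$\lambda(u,v)=\frac{v-t}{u+t}+\frac{(t-1)(u+v)}{(u+1)(u+t)}\le(v/u)^{a(s)}\big(1+C(s'-s)\big).$$
The claim follows because $\log(v/u)\ge\log(1+2/u)\ge c$. ∎

The last lemma is standard (see Zhang et al., 2020b; Faw et al., 2023). We include a proof to fix the constants.

**Lemma 7.** *(a) Suppose $\nabla f$ is locally Lipschitz, with pointwise Lipschitz constant at most $(L_0+L_1\|\nabla f(x)\|)/2$ at each $x$. Then $f$ is $(L_0,L_1)$-smooth.*

*(b) Let $f$ be $(L_0,L_1)$-smooth and $\ell=\|\nabla f(x)\|$. For $\|y-x\|\le1/L_1$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(L_0+L_1\ell)\|y-x\|^2.$$
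*Moreover, $f(x)-\inf f\le2\Delta$ implies $\ell\le5G$.*

*Proof.* (a) Let $\ell=\|\nabla f(x)\|$ and $t=\|y-x\|\le1/L_1$. Grönwall's inequality along the segment gives
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\ell)\,\frac{e^{L_1t/2}-1}{L_1}\le(L_0+L_1\ell)\,t.$$

(b) Integrating Assumption 1(2) along the segment gives the first claim. For $\ell>0$, take $y=x-\nabla f(x)/(L_0+L_1\ell)$. This yields $\ell^2\le4\Delta(L_0+L_1\ell)\le4G^2+4G\ell$, so $\ell\le5G$. ∎
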